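# A Short Proof of the XOR Bound for Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Zhang (2002) showed that a discrete Bayesian network with at most $k$ parents per node cannot classify according to a function that contains a $(k+1)$-XOR. Here one node is predicted from the values of all the others, on examples of positive probability, with ties broken in a fixed order. We prove this theorem in a few lines by using one observation twice: flipping any variable of an XOR, whether an attribute or the class, turns its correctly labelled rows into its wrongly labelled rows. The proof needs no lemmas, ratios, logarithms, polynomials or case analysis, and it allows zeros in the conditional probability tables. It also shows that the class and all the attributes of the XOR must occur together in a single table.

## 1. Introduction

A Bayesian network describes a joint distribution as a product of small tables (Pearl, 1988). Limiting the size of the tables makes the network easier to store and to learn, but it also limits the decisions that the network can make.

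**Definition 1** A *discrete Bayesian network* (BN) $G$ is a directed acyclic graph on variables $A_1,\dots,A_n$, each with finitely many values, together with a conditional probability table for each node given its parents. The *family* $F_j$ consists of $A_j$ and its parents.

For an assignment $x$ of values to all the variables, let $\theta_j(x)\ge 0$ be the entry that $x$ selects in the table of $A_j$. It depends only on the values of the variables in $F_j$. The joint distribution is

$$P(x)=\prod_{j=1}^n\theta_j(x). \tag{1}$$

**Definition 2** The *structural order* $O_s(G)$ is the largest number of parents of a node of $G$.

Any node can be taken as the class and predicted from the remaining nodes, which are then called attributes. How large an XOR can appear in these predictions? The main theorem of Ling and Zhang (2002, Theorem 3) says that it has at most $O_s(G)$ attributes. We give a short, direct proof for arbitrary graphs, arbitrary finite value sets and any choice of class node. Section 2 compares it with earlier arguments, Sections 3 and 4.1 supply the remaining definitions, and Section 4.3 contains the whole proof.

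## 2. Related Work

Ling and Zhang (2002) express an XOR as a system of inequalities on the ratio of two class probabilities. They split the system according to the value of one attribute, combine each half into a quotient of products, and show that the two quotients are reciprocal. The cancellation is checked in two cases when the network has no variables outside the XOR, and in three further cases for a general network. The divisions rest on a side assertion that the table entries involved are nonzero. The idea of multiplying the inequalities is theirs, and we keep it.

The shortest earlier route known to us goes through the log-odds. With positive tables, the log-odds of two class values is a sum with one term per table. Tables that do not involve the class drop out, and each remaining term involves at most $O_s(G)$ attributes. This underlies the polynomial descriptions of classifiers by Jaeger (2003) and Varando et al. (2015); Chubarian et al. (2025, Proposition 1) give a concise Boolean version. One then applies the theorem that a polynomial whose sign computes the parity of $m$ bits has degree at least $m$ (Minsky and Papert, 1969). Alternatively, one repeats its proof by alternating sums (see Aspnes et al., 1994, and, for a recent use, Rajaraman et al., 2026). Either way, tables with zeros need a separate argument.

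Varando et al. (2018, Corollary 1) use second differences of the log-odds to show that, in a strictly positive Markov network classifier, the attributes of an XOR are pairwise adjacent. They apply this to BNs through the moral graph, in which any two members of a family are joined. Adjacency alone does not give the bound for every graph. If each pair among many root nodes has its own common child, then the roots are pairwise adjacent in the moral graph, although the structural order is 2.

The identity behind our proof equates a product over the even vertices of a cube with the product over the odd vertices. It is classical in the study of contingency tables, where it goes back to Bartlett (1935). Geiger et al. (2006) treat such identities for factorized distributions with zeros, and Kahle (2008) treats the parity identities in every dimension. For positive tables, its logarithm is the alternating sum mentioned above.

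Thus the cancellation itself is not new. Our contribution is to remove the steps around it, by treating the class as one more coordinate of the cube and multiplying joint probabilities. No ratio is formed, so zero entries need no separate treatment. No attribute is singled out, and the tables need not be sorted by whether they involve the class or a fixed variable.

## 3. The XORs Contained in a Function

We use Ling and Zhang's measure of the complexity of a function. An *example* assigns a value to every attribute. Let $f$ map examples, possibly not all of them, to values of a class variable $C$.

**Definition 3** Let $m\ge1$. The function $f$ *contains an $m$-XOR* on $S=\{B_1,\dots,B_m,C\}$, where the $B_t$ are distinct attributes, if we can choose two values for each variable in $S$, coded 0 and 1, and fix a value for every other attribute, so that $f$ is defined on the resulting $2^m$ examples and equals

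$$B_1+\dots+B_m \pmod 2$$

on them.

Exchanging the codes of the two class values turns odd parity into even parity, so it does not matter which of these is called XOR. Notice that $S$ includes the class and has $m+1$ members.

**Definition 4** The *order* $O_f(f)$ is the largest $m$ for which $f$ contains an $m$-XOR, or 0 if there is none.

## 4. The Representational Upper Bound

### 4.1 Bayesian Networks as Classifiers

**Definition 5** Take $A_i$ as the class, and fix an ordering of its values. For an example $e$ with $P(e)>0$, let $f_i(e)$ be the first value $c$ that maximizes $P(c\mid e)$. The *representational order* of $G$ is $O_r(G)=\max_i O_f(f_i)$.

Equivalently, $f_i(e)$ is the first value that maximizes the joint probability $P(e,c)$, and this maximum is positive.

This is the setting of Ling and Zhang (2002). Their Definition 9 conditions on the example, which requires $P(e)>0$, and their inequality (8) awards all ties to the same class. We return to these conventions in Section 4.4.

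### 4.2 The Bound for Naive Bayes

A small case shows the idea, although the general proof does not depend on it. Consider Naive Bayes with the arcs $C\to A$ and $C\to B$, and suppose that it predicts $C=A+B \pmod 2$. In the order $ABC$, the correctly and wrongly labelled rows are

$$W=\{000,\ 011,\ 101,\ 110\},\qquad L=\{001,\ 010,\ 100,\ 111\}.$$

The classifier prefers each row of $W$ to the corresponding row of $L$, so the product of the probabilities should be larger over $W$ than over $L$. But both products equal

$$\prod_{c=0}^{1} P(c)^2\,P(A{=}0\mid c)\,P(A{=}1\mid c)\,P(B{=}0\mid c)\,P(B{=}1\mid c).$$

The reason is that $W$ and $L$ become the same set when any one column is deleted, and no table uses all three columns.

### 4.3 The Bound for General BNs

**Theorem 1** *Let $G$ be a discrete BN, with classification functions as in Definition 5. If some $f_i$ contains an $m$-XOR on $S$, then $S$ is contained in a single family. Consequently,*

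$$O_r(G)\le O_s(G).$$

**Proof:** Let the variables in $S$ range over their two chosen values, with the other variables fixed as in Definition 3. Split these assignments into $W$ and $L$, according to whether the number of ones on $S$ is even or odd. Thus $W$ consists of the examples of the XOR with their predicted labels, and *flipping any one variable of $S$ is a bijection from $W$ to $L$*.

First flip the class. Each $x\in W$ carries a most probable label, so $P(x)$ is positive and the flip does not increase it. For some $x\in W$ the flip strictly decreases it, since both labels are predicted and the later one cannot win a tie. Hence

$$\prod_{x\in W}P(x)>\prod_{x\in L}P(x).$$

By (1), there is therefore a table $\theta_j$ with

$$\prod_{x\in W}\theta_j(x)\ne\prod_{x\in L}\theta_j(x).$$

If a variable of $S$ lay outside $F_j$, flipping it would leave $\theta_j$ unchanged and so match these two products term by term. Thus $S\subseteq F_j$. Since $|S|=m+1$, the node $A_j$ has at least $m$ parents. ∎

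Ling and Zhang obtain a refinement, their Corollary 1, by revisiting the three cases of their proof. It follows directly from the statement of Theorem 1.

**Corollary 1** *If $O_s(G)=m$ and some $f_i$ contains an $m$-XOR on $S$, then some member of $S$ has all the other $m$ members as parents. In particular, a BN of order $m$ cannot represent this XOR if each member of $S$ has at most $m-1$ parents in $S$.*

**Proof:** Theorem 1 gives $S\subseteq F_j$ for some $j$. Since $|F_j|\le m+1=|S|$, we have $F_j=S$. ∎

The condition in Theorem 1 is also sufficient, so the bound cannot be improved.

**Proposition 1** *Consider a directed acyclic graph whose variables each have at least two values. Let $S\subseteq F_j$ with $|S|\ge2$, and let $A_i\in S$. Then the tables can be chosen so that $f_i$ contains an XOR on $S$.*

**Proof:** Code two values of each variable as 0 and 1, and give its other values probability zero. Let $A_j$ be the sum modulo 2 of the variables in $S\setminus\{A_j\}$, all of which are its parents. Let every other node be a fair coin that ignores its parents. Fix all variables outside $S$ at 0, including $A_j$ if it is outside $S$. A 0/1 assignment to $S$ then has positive probability exactly when it has an even number of ones. So $f_i$ is defined on all the resulting examples, and it predicts the sum modulo 2 of the other members of $S$. ∎

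### 4.4 Ties and Impossible Examples

The conventions of Definition 5 cannot simply be dropped from the theorem. If ties could be broken separately for each example, a network with no arcs and uniform tables would represent every function.

Nor can examples of probability zero be given an arbitrary label. Let $A$ be a fair coin, let $B=1-A$ be its child, and let $C$ be an isolated Boolean node with $P(C=1)=2/3$. The two possible examples receive the label 1. Labelling the two impossible examples 0 would produce a 2-XOR from a network of order 1.

There is, however, a natural way to label every example, suggested by Ling and Zhang's use of the Markov blanket. Let $Q$ be the product of just those tables whose families contain the class $A_i$, and let $g_i(e)$ be the first value $c$ that maximizes $Q(e,c)$. The omitted tables do not depend on $c$, so $g_i$ agrees with $f_i$ whenever $P(e)>0$.

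Theorem 1 holds for $g_i$ as well. Suppose that $g_i$ contains an XOR on $S$ and that no family contains $S$. Then each factor of $Q$ omits an attribute of the XOR. Let $c$ be the later of the two labels. At the examples $e$ of the XOR labelled $c$, this label strictly beats the other, so each factor is positive at $(e,c)$. Flipping the attribute that a factor omits shows that it is also positive at $(e,c)$ for the remaining examples of the XOR. Hence $Q(e,g_i(e))\ge Q(e,c)>0$ throughout the XOR. The proof of Theorem 1 now applies with $Q$ in place of $P$ and yields a family containing $S$, a contradiction.

## 5. Conclusions

A network that classifies according to an XOR gives the correct truth table a higher likelihood than the same table with every label reversed. The two truth tables look alike to any factor that misses one variable of the XOR. Some factor must therefore involve all of these variables, and this is the bound of Ling and Zhang.

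The proof uses neither acyclicity nor the normalization of the tables. It applies to any joint distribution written as a product of nonnegative factors, with the variable sets of the factors in place of the families. Like the original theorem, it requires all variables other than the class to be observed, because summing out a hidden node can merge small factors into a large one.

## References

J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14:135–148, 1994.

M. S. Bartlett. Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, 2:248–252, 1935.

K. Chubarian, J. Joyce and G. Turán. Polynomial threshold functions of bounded tree-width: Some explainability and complexity aspects. arXiv:2501.08297, 2025.

D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492, 2006.

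M. Jaeger. Probabilistic classifiers and the concepts they recognize. In *Proceedings of the 20th International Conference on Machine Learning*, pages 266–273, 2003.

T. Kahle. Neighborliness of marginal polytopes. arXiv:0809.0786, 2008.

C. X. Ling and H. Zhang. The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3:709–721, 2002.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

G. Varando, C. Bielza and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749, 2015.

G. Varando, C. Bielza, P. Larrañaga and E. Riccomagno. Markov property in generative classifiers. arXiv:1811.04759, 2018.
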